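# Convergence diagnostics that cannot be fooled on Gaussian spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics for Markov chain Monte Carlo (MCMC) test necessary conditions, so a positive answer normally carries no guarantee. Interacting tempering, for instance, can forget its starting distribution exponentially long before it converges. We show that for spin glasses with Gaussian couplings, on any graph and at any temperature, there is a diagnostic whose positive answers are reliable. It compares runs made with slightly different couplings, and it certifies closeness to the Gibbs distribution in total variation, on average over the couplings. It needs no exact sample and no mixing assumption. With $n$ spins and bounded degree, order $n$ runs suffice for annealed importance sampling. Polynomially many calls suffice for an arbitrary algorithm, adaptive or not, that is used to draw the spins one at a time. We also show that a Markov chain for these models has converged once it forgets three starting distributions that it generates itself, and that the optimality of a black-box ground state heuristic can be certified in polynomial time. A cautionary example shows that the perturbation is necessary and that our tolerance has the best possible order.

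## 1 Introduction

MCMC methods are mostly applied to distributions for which no useful bound on the convergence time is known. The decision to stop is then left to a *convergence diagnostic*. The best known one, due to Gelman and Rubin [11], starts several copies of the process at different points and checks that they have become indistinguishable. Its weakness is that all copies may miss the same part of the target distribution.

Barta [3] showed that this weakness is severe for adaptive algorithms. For a large class of targets in dimension $n$, including Ising spin glasses, the interacting tempering process forgets its starting distribution in order $n\log n$ steps. Yet it needs exponentially many steps to converge when the target hides a "needle in a haystack". He concluded that diagnostics comparing independent runs would easily be fooled on hard models such as spin glasses. In the worst case, diagnosing convergence is computationally hard even for rapidly mixing Markov chains [4]. See [7, 19] for recent negative results.

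The known ways to obtain a guarantee each need an extra ingredient. Coupling from the past [23] must control all starting states at once. The bounds of [5] are expectations of meeting times, and these can be dominated by events too rare to observe. Bidirectional Monte Carlo [12, 13] and its extension [10] need an exact or trusted sample from the target. Such a sample is available for a posterior based on simulated data, but not for a spin glass at low temperature. Simulations of Gaussian spin glasses commonly rely on the test of Katzgraber, Palassini and Young [16], which checks an integration by parts identity. The identity is necessary for equilibrium, but it is not known to be sufficient. Reliability tests for ground state heuristics have a similar gap: they cannot recognize an optimum that every run misses [18, 21].

In this work we construct a diagnostic for Gaussian spin glasses that has no such gap. The idea is to vary the couplings between runs. We take the output of the algorithm for slightly perturbed couplings, and use it as though it were an exact sample for the original couplings. Our main result says that this circular procedure is valid, provided it is carried out along a ladder of temperatures. A sampler that is far from the Gibbs distribution is rejected with high probability, and a sufficiently accurate one is accepted (Theorems 1 and 2). We do not claim that any algorithm converges quickly at low temperature. We show that a failure to converge can always be detected, and we know of no earlier polynomial time test with this property.

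The proof rests on a zero-one law. If the runs are consistent under perturbation, then the Gibbs mass of the states that the algorithm misses is close to either zero or one. This mass vanishes at infinite temperature and cannot jump between neighboring temperatures, so it stays close to zero. A needle would have to pass through intermediate values as it gains weight, and is therefore excluded.

Several ingredients come from earlier work. The couplings of a Gaussian spin glass have a strongly log-concave law given the spins. This has recently been used to study free energies and overlaps [1, 9, 24]. The passage from log-concavity to the absence of bottlenecks follows the theory of random walks in convex bodies [17]. The comparison of forward and reverse estimates is that of bidirectional Monte Carlo. Testing a program against itself, and correcting the error at each stage of an induction, goes back to Blum, Luby and Rubinfeld [6]. What is new is the zero-one law for the states an algorithm misses, and the diagnostics that follow from it.

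Section 2 states our assumptions and section 3 lists models that satisfy them. Section 4 defines the diagnostic, and section 5 contains the main results and their proofs. Section 6 shows that forgetting implies convergence, and section 7 treats ground states. Section 8 gives the cautionary example. Section 9 discusses consequences and limitations.

## 2 Assumptions

Let $\mathcal X$ be a finite set and let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Given a map $\phi:\mathcal X\to\mathbb R^m$ and a vector of couplings $J\in\mathbb R^m$, put

$$
H_J(x):=\langle J,\phi(x)\rangle,\qquad \pi^{\beta}_J(x):=\frac{e^{\beta H_J(x)}}{Z^\beta_J},\qquad x\in\mathcal X. \tag{1}
$$

Our assumption on the model has two parts.

**(G)(1)** The couplings $J$ have distribution $\gamma$.

**(G)(2)** A finite group $G$ acts transitively on $\mathcal X$, and by orthogonal maps on $\mathbb R^m$, with $\phi(gx)=g\phi(x)$ for all $g$ and $x$.

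Part (2) is *gauge symmetry*. It gives $H_{gJ}(gx)=H_J(x)$, and it shows that $s:=|\phi(x)|$ does not depend on $x$. We assume $s>0$. Nothing is assumed about the temperature or about the shape of the energy landscape.

A randomized procedure is *equivariant* if replacing its inputs $J,x$ by $gJ,gx$ has the following effect in distribution: output states are transformed by $g$, and output numbers are unchanged. For a sampler with output law $q_J$, this means $q_{gJ}(gx)=q_J(x)$. Any procedure can be made equivariant by *gauge randomization*. At each call, draw $g\in G$ uniformly, apply $g$ to the input, and apply $g^{-1}$ to the output. For interacting or parallel tempering with single spin updates, this only amounts to randomizing the starting point.

All procedures are measurable in their input, and different calls use independent randomness. We count calls and assume exact real arithmetic. We write $\|\cdot\|$ for the total variation distance and $\mu(f)$ for $\int f\,d\mu$. Unless we condition on them, probabilities and expectations include the average over the couplings.

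## 3 Examples

**Ising spin glasses.** Let $\mathcal X=\{-1,+1\}^n$. For nonempty sets $A_1,\dots,A_m\subset\{1,\dots,n\}$ and constants $c_e>0$, let

$$
H_J(x)=\sum_{e=1}^m c_eJ_e\,\chi_e(x),\qquad \chi_e(x):=\prod_{v\in A_e}x_v. \tag{2}
$$

Assumption (G) holds with $G=\{-1,+1\}^n$ acting by $(gx)_v=g_vx_v$ and $(gJ)_e=\chi_e(g)J_e$. Here $s^2=\sum_e c_e^2$. Taking the $A_e$ to be the edges of a graph gives the Gaussian Edwards-Anderson model, and singletons add a Gaussian random field. With $c_e=1$ and bounded degree, $s^2=O(n)$.

**Mean field models.** The Sherrington-Kirkpatrick model and the mixed $p$-spin models with finitely many terms are of the form (2), with $s^2=O(n)$ in the usual scaling. Diluted models are covered for each fixed hypergraph.

**Potts glasses.** Let $\mathcal X=(\mathbb Z/k\mathbb Z)^n$ and $H_J(x)=\sum_{uv\in E}J_{uv}(x_u,x_v)$, where each edge carries a $k\times k$ table of independent standard Gaussians. Translations of $\mathcal X$ permute the table entries, so (G) holds with $s^2=|E|$.

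## 4 The algorithm

Fix a target inverse temperature $\beta>0$. Define

$$
K:=\lceil 4\beta s\rceil,\qquad \beta_j:=j\beta/K,\qquad j=0,\dots,K,
$$

and write $\pi_{j,J}$ and $Z_{j,J}$ for the quantities in (1) at inverse temperature $\beta_j$. For $L\ge1$, a *pair at scale $L$* is

$$
J=\rho Y+\sigma U,\qquad J'=\rho Y+\sigma U',\qquad \sigma:=\frac1{2L},\quad \rho:=\sqrt{1-\sigma^2}, \tag{3}
$$

where $Y,U,U'$ are independent with law $\gamma$. Both $J$ and $J'$ have law $\gamma$. Except in section 7, we take $L=K$.

A *weighted sampler* consists of three equivariant procedures, available for each $j=1,\dots,K$ and each $J$. The first draws a state from some distribution $q_{j,J}$. The second returns a number $\hat Z\ge0$. The third takes a state $x$ and returns a number $\hat q(x)\ge0$. We require, for every fixed $j,J,x$, that

$$
\mathbb E\,\hat Z\le Z_{j,J},\qquad \mathbb E\,\hat q(x)\le q_{j,J}(x). \tag{4}
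$$

We let $q_{0,J}:=\pi_{0,J}$ be the uniform distribution. In the three constructions below, (4) holds automatically, however poor the sampler is.

**The algorithm:** The parameters are an accuracy $\epsilon\in(0,1/3]$ and an error probability $\alpha\in(0,1/2]$. A state $x$ *passes the check at $(j,J)$* if fresh independent calls at $(j,J)$ give

$$
\hat Z\,\hat q(x)\ \ge\ (1-\epsilon)\,e^{\beta_jH_J(x)}. \tag{5}
$$

Let $N:=\lceil 24K\epsilon^{-2}\log(1/\alpha)\rceil$. For each $j=1,\dots,K$, perform $N$ independent trials of each of the following two kinds, using a new pair $(J,J')$ every time.

- *Disorder trial:* draw $x$ from $q_{j,J'}$ and check it at $(j,J)$.
- *Temperature trial:* draw $x$ from $q_{j-1,J}$ and check it at $(j,J)$.

Accept if all $2KN$ checks are passed, and reject otherwise. $\Box$

**Remark 1 (annealed importance sampling [20]).** Let $0=b_0<\dots<b_T=\beta_j$, and let $P_t$ be an equivariant kernel that is reversible for $\pi_J^{b_t}$. A forward run draws $x_0$ uniformly, draws $x_t\sim P_t(x_{t-1},\cdot)$ for $t=1,\dots,T$, and outputs $x_T$. A reverse run from $x$ sets $x_T=x$ and draws $x_{t-1}\sim P_t(x_t,\cdot)$. Either path has weight

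$$
W=|\mathcal X|\prod_{t=1}^T e^{(b_t-b_{t-1})H_J(x_{t-1})}.
$$

By reversibility, $W$ times the forward probability of a path equals $e^{\beta_jH_J(x_T)}$ times its reverse probability. Summing over paths gives equality in (4) for $\hat Z=W_{\rm forward}$ and $\hat q(x)=e^{\beta_jH_J(x)}/W_{\rm reverse}$. The check becomes $W_{\rm forward}\ge(1-\epsilon)W_{\rm reverse}$.

**Remark 2 (explicit densities).** If $q_{j,J}$ is equivariant and can be evaluated, take $\hat q=q_{j,J}$ and $\hat Z=e^{\beta_jH_J(y)}/q_{j,J}(y)$ with $y\sim q_{j,J}$.

**Remark 3 (arbitrary algorithms).** For the model (2), let $\mathcal A$ be any randomized program that receives $\beta_j$, $J$ and spins $x_1,\dots,x_{i-1}$, and returns a value for spin $i$. For example, $\mathcal A$ may run interacting tempering for a fixed time with the first $i-1$ spins frozen, and report spin $i$ of the coldest coordinate. We gauge randomize every call.

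Let $r_i(x)$ be the probability that the answer is $x_i$ when the input is $x_1,\dots,x_{i-1}$. Drawing the spins one after another, as in [14], gives the distribution

$$
q_{j,J}(x):=\prod_{i=1}^n r_i(x). \tag{6}
$$

Let $B_i(x)$ count the answers equal to $x_i$ among $R$ fresh calls with input $x_1,\dots,x_{i-1}$. With $y\sim q_{j,J}$, set

$$
\hat q(x):=\prod_{i=1}^n\frac{B_i(x)}R,\qquad \hat Z:=e^{\beta_jH_J(y)}\prod_{i=1}^n\frac{R+1}{B_i(y)+1}.
$$

A binomial $(R,r)$ variable $B$ with $r>0$ satisfies $\mathbb E\frac{R+1}{B+1}=\frac{1-(1-r)^{R+1}}r\le\frac1r$. Hence (4) holds.

## 5 Main results

**Theorem 1.** *Assume (G), and apply the diagnostic to any weighted sampler.*

*(a) The diagnostic accepts with probability at most $\alpha$, unless*

$$
\mathbb E\|q_{j,J}-\pi_{j,J}\|\le2\epsilon\quad\text{and}\quad \mathbb E\Big|\frac{\hat Z}{Z_{j,J}}-1\Big|\le4\epsilon\qquad\text{for all } j=1,\dots,K. \tag{7}
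$$

*(b) Suppose that for all $j\geq 1$ we have $\mathbb E\|q_{j,J}-\pi_{j,J}\|\le\tau$, and that an exact sample from $\pi_{j,J}$ would fail the check at $(j,J)$ with probability at most $u$. Then the diagnostic rejects with probability at most $2KN(\tau+\sqrt{2u})$.*

For the construction of Remark 3, the outcome is governed by the total variation distance alone.

**Theorem 2.** *Consider the model (2) and any program $\mathcal A$. Let $q_{j,J}$ be as in (6), and put*

$$
\Delta:=\max_j\mathbb E\|q_{j,J}-\pi_{j,J}\|,\qquad \tau:=\epsilon\Big(\frac{\alpha}{12KN}\Big)^2,\qquad R:=\lceil(10n/\tau)^2\rceil.
$$

*If $\Delta>2\epsilon$, the diagnostic rejects with probability at least $1-\alpha$. If $\Delta\le\tau$, it accepts with probability at least $1-\alpha$. It makes at most $4KNn(R+1)$ calls to $\mathcal A$, a number polynomial in $n$, $\beta s$, $1/\epsilon$ and $1/\alpha$.*

**Remark 4.** The number of trials is $2KN=O\big((1+\beta^2s^2)\epsilon^{-2}\log(1/\alpha)\big)$. If $s^2=O(n)$ and $\beta,\epsilon,\alpha$ are fixed, annealed importance sampling is therefore tested with $O(n)$ runs. The polynomial in Theorem 2 is much larger, and we have not tried to optimize it.

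**Remark 5.** Condition (4) alone makes $\hat Z$ a stochastic lower bound for the partition function. The second part of (7) supplies the matching upper bound, for which bidirectional Monte Carlo needs an exact sample.

Both theorems come from the following proposition, which does not refer to any algorithm. One may think of $f_j(J,x)$ as the probability that $x$ passes the check at $(j,J)$.

**Proposition 3.** *Assume (G) and let $0<\epsilon\le1/3$. Let $f_0\equiv1$, and let $f_1,\dots,f_K:\mathbb R^m\times\mathcal X\to[0,1]$ be measurable, with $f_j(gJ,gx)=f_j(J,x)$ for all $g\in G$. Define*

$$
\begin{aligned}
p_j&:=\mathbb E\sum_x\pi_{j,J}(x)f_j(J,x),\\
\Phi_j&:=\mathbb E\sum_x\pi_{j,J'}(x)f_j(J',x)\,\big(1-f_j(J,x)\big),\\
\Psi_j&:=\mathbb E\sum_x\pi_{j-1,J}(x)f_{j-1}(J,x)\,\big(1-f_j(J,x)\big).
\end{aligned}
$$

*If $\Phi_j$ and $\Psi_j$ are at most $\epsilon^2/(16K)$ for all $j\ge1$, then $p_j\ge1-\epsilon$ for all $j$.*

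We first recall some standard facts. A probability measure $\nu$ on $\mathbb R^m$ is *strongly log-concave* if it has a log-concave density with respect to $\gamma$. The density may vanish outside a convex set. By Caffarelli's theorem [8], such a measure is the image of $\gamma$ under a 1-Lipschitz map. It therefore inherits the Gaussian Poincaré, concentration and Cheeger inequalities (see [2]). For locally Lipschitz $F$, and Lipschitz $F$ in the second case,

$$
\operatorname{Var}_\nu F\le\nu(|\nabla F|^2),\qquad \nu\big(e^{F-\nu(F)}\big)\le e^{\operatorname{Lip}(F)^2/2},\qquad c_0\inf_{a\in\mathbb R}\nu(|F-a|)\le\nu(|\nabla F|). \tag{8}
$$

Here $c_0\approx0.798$ is the mean absolute value of a standard normal variable, so the standard normal density is bounded by $c_0/2$. We also use Prékopa's theorem [22], which says that marginals of log-concave functions are log-concave.

The proof of the proposition needs two lemmas. The first collects consequences of log-concavity, and the second is the zero-one law.

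**Lemma 4.** *Assume (G), and let $1\le j\le K$.*

*(a) We have $\mathbb E\|\pi_{j,J}-\pi_{j-1,J}\|\le1/8$.*

*(b) Fix $x$. Put $w(Y):=\mathbb E[\pi_{j,J}(x)\mid Y]$ and $\ell:=\pi_{j,J}(x)/w(Y)$. Then $|\mathcal X|\,w\,d\gamma$ is a strongly log-concave probability measure, and $\operatorname{Var}(\ell\mid Y)\le1/15$.*

*(c) Both $\mathbb E\sum_x\pi_{j,J'}(x)^2/\pi_{j,J}(x)$ and $\mathbb E\sum_x\pi_{j-1,J}(x)^2/\pi_{j,J}(x)$ are at most $2$.*

**Lemma 5.** *Let $L\geq1$, and let $\rho,\sigma,U$ be as in (3). Let $f:\mathbb R^m\to[0,1]$ be measurable, and put $\bar f(y):=\mathbb E f(\rho y+\sigma U)$. Let $\nu$ be strongly log-concave. Suppose that $h:\mathbb R^m\to[0,1]$ is measurable and satisfies $h\ge\frac35\bar f$, $\nu$-almost everywhere on $\{\bar f\ge1/3\}$. Then*

$$
\min\{\nu(h),\ \nu(1-\bar f)\}\ \le\ 30L\;\nu\big(h(1-\bar f)\big).
$$

**Proof of Lemma 4.** For $b\ge0$, the function

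$$
J\mapsto\log\pi^b_J(x)=b\langle J,\phi(x)\rangle-\log Z^b_J
$$

is concave. Its gradient $b(\phi(x)-\pi_J^b(\phi))$ has norm at most $2bs$. By symmetry, $\mathbb E\,\pi^b_J(x)=1/|\mathcal X|$. So if $J\sim\gamma$ and $x\sim\pi^b_J$, the conditional law of $J$ given $x$ is $|\mathcal X|\,\pi^b_J(x)\,\gamma(dJ)$, which is strongly log-concave.

The function $J\mapsto H_J(x)$ is $s$-Lipschitz. By symmetry, its mean $a_b$ under this conditional law does not depend on $x$. Thus (8) gives, for all real $\lambda$,

$$
\mathbb E\,\pi^b_J\big((H_J-a_b)^2\big)\le s^2,\qquad \mathbb E\,\pi^b_J\big(e^{\lambda(H_J-a_b)}\big)\le e^{\lambda^2s^2/2}. \tag{9}
$$

(a) Since $\partial_b\pi^b_J(x)=\pi^b_J(x)\,(H_J(x)-\pi^b_J(H_J))$, the first bound in (9) gives

$$
\mathbb E\|\pi_{j,J}-\pi_{j-1,J}\|\le\frac12\int_{\beta_{j-1}}^{\beta_j}\big(\mathbb E\operatorname{Var}_{\pi^b_J}H_J\big)^{1/2}\,db\le\frac{\beta s}{2K}\le\frac18.
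$$

(b) The function $w$ is log-concave by Prékopa's theorem, and $\gamma(w)=1/|\mathcal X|$. Now condition on $Y$. Then $\ell$ has mean one, and $\log\ell$ is Lipschitz in $U$ with constant $2\beta s\sigma\le1/4$. The Poincaré inequality gives

$$
\operatorname{Var}(\ell\mid Y)\le\tfrac1{16}\mathbb E[\ell^2\mid Y]=\tfrac1{16}\big(1+\operatorname{Var}(\ell\mid Y)\big).
$$

The variance is finite because $\ell\le1/w(Y)$, so it is at most $1/15$.

(c) The concentration inequality, applied to $\log\ell$ and $-\log\ell$, gives

$$
\mathbb E[1/\ell\mid Y]=\mathbb E[\ell\mid Y]\,\mathbb E[1/\ell\mid Y]\le e^{1/16}.
$$

Since $J$ and $J'$ are independent given $Y$, the first quantity in (c) is at most $\frac{16}{15}e^{1/16}<2$.

For the second, put $\lambda=\beta/K$ and $b=\beta_{j-1}$. Then

$$
\sum_x\frac{\pi_{j-1,J}(x)^2}{\pi_{j,J}(x)}=\pi^b_J\big(e^{\lambda(H_J-a_b)}\big)\;\pi^b_J\big(e^{-\lambda(H_J-a_b)}\big).
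$$

By the inequalities of Cauchy-Schwarz and Jensen, together with (9), its expectation is at most $e^{2\lambda^2s^2}\le e^{1/8}<2$. $\Box$

**Proof of Lemma 5.** The total variation distance between $N(\rho y,\sigma^2I)$ and $N(\rho y',\sigma^2I)$ is at most $c_0|y-y'|/(2\sigma)$. So $\bar f$ is $c_0L$-Lipschitz. Partition $\mathbb R^m$ into

$$
S_-:=\{\bar f<1/3\},\qquad S_0:=\{1/3\le\bar f\le2/3\},\qquad S_+:=\{\bar f>2/3\},
$$

and let $I_-,I_0,I_+$ be the $\nu$-integrals of $h(1-\bar f)$ over these sets. On $S_0$ we have $h(1-\bar f)\ge\frac35\cdot\frac29$, so $\nu(S_0)\le\frac{15}2I_0$.

Let $F$ be $3\bar f-1$, truncated to the interval $[0,1]$. It equals $0$ on $S_-$ and $1$ on $S_+$, and $|\nabla F|\le3c_0L\,\mathbf 1_{S_0}$. The Cheeger inequality gives

$$
\min\{\nu(S_-),\nu(S_+)\}\le3L\,\nu(S_0).
$$

Hence the smaller of $S_-$ and $S_+$, together with $S_0$, has measure at most $4L\,\nu(S_0)\le30LI_0$.

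If $S_+$ is the smaller set, we use $1-\bar f\ge2/3$ on $S_-$ and get $\nu(h)\le\frac32I_-+30LI_0$. Otherwise, we use $h\ge2/5$ on $S_+$ and get $\nu(1-\bar f)\le\frac52I_++30LI_0$. $\Box$

**Proof of Proposition 3.** The main step is the following.

**Claim:** For each $j\ge1$, we have $\min\{p_j,1-p_j\}\le\epsilon$.

**Proof of Claim:** Fix a state $x$, take $w$ and $\ell$ from Lemma 4(b), and put $\nu:=|\mathcal X|\,w\,d\gamma$. Let $f:=f_j(\cdot,x)$, so that $\bar f(Y)=\mathbb E[f(J)\mid Y]$. Define

$$
h(Y):=\mathbb E[\ell\, f(J)\mid Y]\in[0,1].
$$

By symmetry, all states contribute equally to $p_j$ and to $\Phi_j$. Given $Y$, the vectors $J$ and $J'$ are independent and have the same law. Therefore

$$
p_j=\nu(h),\qquad \Phi_j=\nu\big(h(1-\bar f)\big).
$$

Since $f$ takes values in $[0,1]$, its conditional variance is at most $\bar f(1-\bar f)$. So Lemma 4(b) gives

$$
|h-\bar f|=|\operatorname{Cov}(\ell,f(J)\mid Y)|\le\sqrt{\bar f(1-\bar f)/15}. \tag{10}
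$$

Where $\bar f\ge1/3$, the right side is at most $\sqrt{2/15}\,\bar f\le\frac25\bar f$. Thus Lemma 5 applies with $L=K$. It shows that either $p_j\le\frac{15}8\epsilon^2\le\epsilon$, or $\nu(1-\bar f)\le\frac{15}8\epsilon^2$. In the second case, (10) and Jensen's inequality give

$$
1-p_j\le\nu(1-\bar f)+\sqrt{\nu(1-\bar f)/15}\le\frac{15}8\epsilon^2+\frac{\epsilon}{\sqrt8}\le\epsilon,
$$

where the last step uses $\epsilon\le1/3$. $\Box$

We now use induction on $j$, starting from $p_0=1$. We have $f_j\ge f_{j-1}-f_{j-1}(1-f_j)$. Integrating this against $\pi_{j-1,J}$ and using Lemma 4(a), we get

$$
p_j\ge p_{j-1}-\Psi_j-\tfrac18.
$$

If $p_{j-1}\ge1-\epsilon$, then $p_j\ge\frac23-\frac1{144}-\frac18>\frac12>\epsilon$. The Claim forces $p_j\ge1-\epsilon$. $\Box$

**Proof of Theorem 1.** Let $f_j(J,x)$ be the probability that $x$ passes the check at $(j,J)$, and let $f_0\equiv1$. By equivariance, $f_j(gJ,gx)=f_j(J,x)$.

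(a) Since $\hat Z$ and $\hat q(x)$ are independent, Markov's inequality and (4) give

$$
(1-\epsilon)\,\pi_{j,J}(x)f_j(J,x)\le q_{j,J}(x). \tag{11}
$$

This also holds for $j=0$.

If a trial of some kind at some level fails with probability greater than $\epsilon^2/(24K)$, then all $N$ repetitions of it are passed with probability at most $\alpha$. So suppose that no trial has a failure probability this large. We must prove (7).

By (11), $\Phi_j$ is at most $3/2$ times the failure probability of a disorder trial at level $j$. The same holds for $\Psi_j$ and a temperature trial. Proposition 3 therefore gives $p_j\ge1-\epsilon$ for all $j$. Using (11) again,

$$
1-\mathbb E\|q_{j,J}-\pi_{j,J}\|=\mathbb E\sum_x\min\{q_{j,J}(x),\pi_{j,J}(x)\}\ge(1-\epsilon)p_j\ge1-2\epsilon.
$$

Next put $V:=\hat Z/Z_{j,J}$. Condition on $J$ and $\hat Z$, and apply Markov's inequality to $\hat q(x)$ alone. This shows that a sample from $\pi_{j,J}$ passes with conditional probability at most $\min\{1,V/(1-\epsilon)\}$. Hence $\mathbb E\min\{1,V\}\ge(1-\epsilon)p_j\ge1-2\epsilon$. Since $\mathbb EV\le1$, we get

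$$
\mathbb E|V-1|=\mathbb EV+1-2\,\mathbb E\min\{1,V\}\le4\epsilon.
$$

(b) Let $\pi'$ stand for $\pi_{j,J'}$ in a disorder trial, and for $\pi_{j-1,J}$ in a temperature trial. Replacing the checked state by a sample from $\pi'$ changes the failure probability by at most $\tau$. After this replacement, Cauchy-Schwarz and Lemma 4(c) bound the failure probability by

$$
\mathbb E\sum_x\pi'(x)\big(1-f_j(J,x)\big)\le\Big(\mathbb E\sum_x\frac{\pi'(x)^2}{\pi_{j,J}(x)}\Big)^{1/2}(1-p_j)^{1/2}\le\sqrt{2u}.
$$

A union bound over the trials finishes the proof. $\Box$

**Proof of Theorem 2.** Each trial uses at most $2n(R+1)$ calls, and the statement for $\Delta>2\epsilon$ is Theorem 1(a). Now let $\Delta\le\tau$. Fix $j$, drop the subscripts $j,J$, and let $x\sim\pi$ and $y\sim q$ be independent given $J$. When $q(x)>0$, put

$$
a_i:=\frac{B_i(x)}{R\,r_i(x)},\qquad b_i:=\frac{B_i(y)+1}{(R+1)\,r_i(y)},\qquad D:=\sum_{i=1}^n\big(|a_i-1|+|b_i-1|\big).
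$$

When $q(x)=0$, put $D:=\infty$. For $q(x)>0$ we have

$$
\frac{\hat Z\,\hat q(x)}{e^{\beta_jH_J(x)}}=\frac{q(x)}{\pi(x)}\cdot\frac{\pi(y)}{q(y)}\cdot\prod_{i=1}^n\frac{a_i}{b_i}. \tag{12}
$$

On the set $\{q<(1-\epsilon/4)\pi\}$ we have $\pi-q\ge\epsilon\pi/4$. So the first factor in (12) is below $1-\epsilon/4$ with probability at most $4\tau/\epsilon$. The same holds for the second factor. The last factor is at least $1-D$, because $1/b\ge1-|b-1|$ for $b>0$. Thus the check is passed whenever the first two factors are at least $1-\epsilon/4$ and $D\le\epsilon/2$.

To bound $D$, suppose for the moment that $x$ is drawn from $q$. Given $J$ and $x$, the mean of $|a_i-1|$ is at most $(R\,r_i(x))^{-1/2}$. Averaging over the two values of $x_i$ gives $\mathbb E|a_i-1|\le\sqrt{2/R}$. Since $0\le\frac{B+1}{R+1}-\frac BR\le\frac1R$, we similarly get $\mathbb E|b_i-1|\le\sqrt{2/R}+2/R$. Hence $\mathbb ED\le5n/\sqrt R\le\tau/2$, and $D>\epsilon/2$ has probability at most $\tau/\epsilon$. Returning to $x\sim\pi$ adds at most $\tau$.

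Altogether, an exact sample fails with probability at most $u:=10\tau/\epsilon$. By Theorem 1(b), the diagnostic rejects with probability at most $2KN\cdot6\sqrt{\tau/\epsilon}=\alpha$. $\Box$

## 6 Forgetting the starting distribution

A Markov chain that has forgotten every starting state has converged. In general this cannot be verified by simulation, since there are too many starting states. Under (G), three starting distributions per temperature are enough, and the algorithm can generate all three itself.

For $j\ge1$, let $q_{j,J}$ be any equivariant family of distributions, and let $q_{0,J}$ be uniform. Let $Q_{j,J}$ be equivariant Markov kernels with $\pi_{j,J}Q_{j,J}=\pi_{j,J}$. Let $\bar d$ be the largest value of

$$
\mathbb E\,\|Q_{j,J}(x,\cdot)-q_{j,J}\|
$$

over $j=1,\dots,K$ and over the three choices $x\sim q_{j,J}$, $x\sim q_{j,J'}$ and $x\sim q_{j-1,J}$.

**Theorem 6.** *Assume (G). Then for all $j$,*

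$$
\mathbb E\|q_{j,J}-\pi_{j,J}\|\le34\sqrt{K\bar d}.
$$

**Remark 6.** In the main application, $Q_{j,J}$ consists of $t$ steps of a Markov chain, and $q_{j,J}$ is the law of that chain after $t$ steps from a uniform start. Then $\bar d$ measures how well the chain forgets a starting point supplied by a pilot run. It is bounded by the probability that two coupled runs have not met by time $t$, which can be estimated by simulation, as in [15]. The theorem also allows $q_{j,J}$ to be the output law of an adaptive algorithm. Only $Q_{j,J}$ has to preserve the target. The transitions of interacting tempering do not, so the forgetting proved in [3] cannot be used in its place.

**Proof of Theorem 6.** Let $f_0\equiv1$ and $f_j(J,x):=1-\|Q_{j,J}(x,\cdot)-q_{j,J}\|$. We first prove a substitute for (11). Fix $j\ge1$ and $J$, drop them from the notation, and put

$$
\delta:=q(1-f),\qquad A:=\{x:\pi(x)<2q(x)\},\qquad M:=\pi(f\,\mathbf 1_{A^c}).
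$$

Since $\pi$ is stationary, the flows into and out of $A$ are equal:

$$
\sum_{x\notin A}\pi(x)Q(x,A)=\sum_{x\in A}\pi(x)Q(x,A^c).
$$

By the definition of $f$, we have $Q(x,A)\ge f(x)-q(A^c)$ and $Q(x,A^c)\le q(A^c)+1-f(x)$. Inserting these bounds gives

$$
M\le q(A^c)+\pi\big((1-f)\mathbf 1_A\big)\le q(A^c)+2\delta.
$$

Also $q(A^c)\le\delta+q(f\,\mathbf 1_{A^c})\le\delta+M/2$. Therefore $M\le6\delta$.

So the measure $\pi f$ is at most $2q$ plus a measure whose total mass has expectation at most $6\bar d$. This is trivially true at level $0$ as well. It follows that $\Phi_j\le8\bar d$ and $\Psi_j\le8\bar d$.

We may assume $34\sqrt{K\bar d}<1$, so that $\sqrt{128K\bar d}<1/3$. Proposition 3 applies to every $\epsilon$ between these last two numbers, and gives $1-p_j\le\sqrt{128K\bar d}$. Finally, $\|\pi-q\|=\|\pi Q-q\|\le\pi(1-f)$, and the right side has expectation $1-p_j$. $\Box$

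## 7 Ground states

At zero temperature we need neither weights nor frozen spins. For the model (2), let $H_{j,J}$ be the sum of the first $j$ terms, $j=0,\dots,m$. A *solver* is any gauge randomized program that receives $J_1,\dots,J_j$ and returns a state. Let $p_j$ be the probability that this state maximizes $H_{j,J}$, so that $p_0=1$.

Fix $\epsilon\in(0,1/4]$. Use pairs at scale $L:=\lceil8m/\epsilon\rceil$, and put $N':=\lceil60L\epsilon^{-1}\log(1/\alpha)\rceil$. In a trial at level $j$, let $y$ be the solver's answer at $(j,J)$. Let $x$ be its answer at $(j,J')$ in a trial of the first kind, and at $(j-1,J)$ in a trial of the second kind. The trial fails if $H_{j,J}(x)>H_{j,J}(y)$. Perform $N'$ independent trials of each kind for each $j=1,\dots,m$, and accept if none fails.

**Theorem 7.** *If $\min_jp_j<1-\epsilon$, this test accepts with probability at most $\alpha$. If $\min_jp_j\ge1-\tau$, it rejects with probability at most $2mN'\tau$. It makes $O(m^2\epsilon^{-2}\log(1/\alpha))$ calls to the solver.*

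**Remark 7.** In words, a heuristic that is almost never beaten by its own answers to neighboring instances finds the true ground state of most instances.

**Proof of Theorem 7.** A trial can fail only if $y$ is not optimal, which gives the second statement. The number of calls is $4mN'$. For the first statement, we may assume as before that every trial fails with probability at most $\delta:=\epsilon/(60L)$. We must show that $p_j\ge1-\epsilon$ for all $j$.

Fix $j\geq1$, and identify states with the same values of $\chi_1,\dots,\chi_j$. The gauge group acts transitively on the resulting set $\mathcal X_j$, and the maximizer $x^*(J)\in\mathcal X_j$ is almost surely unique.

We first bound the probability that $x^*(J)\ne x^*(J')$. Change $J$ into $J'$ one coordinate at a time. When all coordinates except the $e$-th are fixed, the maximizer changes at only one value of that coordinate. This threshold is independent of $(Y_e,U_e,U'_e)$. The density of $\rho Y_e$ is at most $c_0/(2\rho)$, so the threshold lies between $J_e$ and $J'_e$ with probability at most $\frac{c_0}{2\rho}\,\sigma\,\mathbb E|U_e-U'_e|\le\sigma$. Thus

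$$
\mathbb P\{x^*(J)\ne x^*(J')\}\le m\sigma\le\epsilon/16. \tag{13}
$$

Fix $z\in\mathcal X_j$, and let $C_z$ be the convex cone of couplings for which $z$ is a maximizer. The function $w(Y):=\mathbb P\{J\in C_z\mid Y\}$ is positive, and it is log-concave by Prékopa's theorem. So $\nu:=|\mathcal X_j|\,w\,d\gamma$ is a strongly log-concave probability measure. Define

$$
f(J):=\mathbb P\{H_{j,J}(y)\ge H_{j,J}(z)\mid J\},\qquad h(Y):=\mathbb E[f(J)\mid Y,\ J\in C_z].
$$

Then $|h-\bar f|\le1-w$. By symmetry and conditional independence, we have three identities:

- $\nu(h)=p_j$.
- $\nu(1-w)$ is the probability in (13).
- $\nu(h(1-\bar f))$ is the probability that a trial of the first kind has $x=x^*(J')$ and fails. In particular, it is at most $\delta$.

The set $S:=\{w\ge7/8\}$ is convex. We have $\mathbf 1_{S^c}\le8(1-w)$, so $\nu(S)>0$ by (13). On $S\cap\{\bar f\ge1/3\}$ we have $h\ge\bar f-\frac18\ge\frac35\bar f$. Applying Lemma 5 to $\nu(\cdot\mid S)$ and multiplying by $\nu(S)$, we get

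$$
\min\{\nu(h\mathbf 1_S),\ \nu((1-\bar f)\mathbf 1_S)\}\le30L\delta=\epsilon/2.
$$

Pointwise, $h\le h\mathbf 1_S+8(1-w)$ and $1-h\le(1-\bar f)\mathbf 1_S+8(1-w)$. Together with (13), this gives $\min\{p_j,1-p_j\}\le\epsilon$.

It remains to pass from level $j-1$ to level $j$. In a trial of the second kind, $J_j$ is independent of $x$ and of $J_1,\dots,J_{j-1}$. So with probability $p_{j-1}/2$, the state $x$ maximizes $H_{j-1,J}$ and satisfies $J_j\chi_j(x)>0$. In that case $x$ also maximizes $H_{j,J}$, and either $y$ is optimal or the trial fails. Hence $p_j\ge p_{j-1}/2-\delta$. If $p_{j-1}\ge1-\epsilon$, then $p_j\ge\frac38-\delta>\epsilon$, and therefore $p_j\ge1-\epsilon$. $\Box$

## 8 A cautionary example

One might hope that temperature trials alone are enough, or that a failure probability tending to zero already implies convergence. Both hopes are false, even for independent spins. Fix $\beta>0$ and let

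$$
H_J(x)=\sum_{i=1}^nJ_ix_i, \tag{14}
$$

so that $K$ is of order $\sqrt n$.

**Theorem 8.** *For the model (14), there is a weighted sampler with the following properties as $n\to\infty$.*

1. *$\mathbb E\|q_{K,J}-\pi_{K,J}\|\to1/2$.*
2. *Temperature trials fail with exponentially small probability, and a sample from $q_{j,J}$ always passes the check at $(j,J)$.*
3. *Disorder trials fail with probability $O(1/K)$, uniformly in $j$.*

**Remark 8.** By the second property, the perturbation cannot be omitted. By the third, the tolerance of order $1/K$ in the proof of Theorem 1 cannot be replaced by one of larger order. Different runs of this sampler are independent and identically distributed, so comparing them with each other at fixed $J$ reveals nothing.

**Proof of Theorem 8.** Let $\mu:=\mathbb E[J_1\tanh(\beta J_1)]>0$. For $j\ge1$, the sampler draws $z\sim\pi_{j,J}$. It returns $z$ if $H_J(z)\le n\mu$, and $-z$ otherwise. Take $\hat Z=Z_{j,J}$ and $\hat q=q_{j,J}$. We have $q_{j,J}\ge\pi_{j,J}$ on $\{H_J\le n\mu\}$ and $q_{j,J}=0$ elsewhere. So a state $x$ passes the check exactly when $H_J(x)\le n\mu$.

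This proves the second property. Among the checks listed there, only the temperature trial at level $1$ can fail, and in that trial $H_J(x)$ has law $N(0,n)$.

Averaged over $J$, the energy $H_J(z)$ is a sum of $n$ independent terms. Each has density $1+\tanh(\beta_jt)$ with respect to the standard normal law. For $j=K$ their mean is $\mu$, so the central limit theorem gives

$$
\mathbb E\|q_{K,J}-\pi_{K,J}\|=\mathbb P\{H_J(z)>n\mu\}\to1/2.
$$

For all $j$, the terms have variance at least $1-c_0^2$ and uniformly bounded third absolute moments. By the Berry-Esseen theorem, their sum lies in a given interval of length $l$ with probability at most $C(1+l)/\sqrt n$, for an absolute constant $C$.

In a disorder trial, $z$ and the output $x$ are generated with couplings $J'$. We can write $H_J(x)=\rho^2H_{J'}(x)+\xi$, where $\xi$ is centered normal and independent of $(J',z)$. Its variance is $(1-\rho^4)n\le1/(32\beta^2)$. If $H_{J'}(x)\le0$, failure requires $\xi>n\mu$. Otherwise $x=z$, and failure requires $n\mu-\xi<H_{J'}(z)\le n\mu$. The failure probability is therefore at most

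$$
\mathbb P\{\xi>n\mu\}+\frac{C(1+\mathbb E|\xi|)}{\sqrt n}=O(1/K).\qquad\Box
$$

**Remark 9.** Some assumption like (G) is needed. Following [3], add a needle $\lambda n\mathbf 1_{\{x=z\}}$ to (14), where $z$ is fixed and $\lambda$ is a large constant. The sampler that is exact for (14), with its exact density and partition function, still satisfies (4). It passes each trial with probability at least $1-2^{-n}$, although the new target is concentrated on $z$.

**Remark 10.** Theorem 2 certifies the spin-by-spin use of a program, and a restriction of this kind is unavoidable. An exact sample for (14) is a function of $J$ and of a uniform seed in $[0,1]^n$. Consider a program that stores $M$ independent seeds and picks one at random in each call. In $T$ calls it is indistinguishable from the exact sampler unless a seed is repeated, which has probability at most $T^2/M$. Its expected distance from the target is at least $1-M\,\mathbb E\max_x\pi^\beta_J(x)=1-Mc^n$, for some $c<1$. Taking $M$ of order $c^{-n/2}$ shows that polynomially many samples, with no other access to the program, cannot certify total variation distance.

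## 9 Convergence diagnostics

Our results give a stopping rule with a guarantee. For $k=1,2,\dots$, run the algorithm for $2^k$ steps per call, and apply the diagnostic with error probability $\alpha2^{-k}$. Stop at the first acceptance. By Theorem 1(a), the probability of ever stopping with a sampler that violates (7) is at most $\alpha$. This holds whether or not the algorithm mixes rapidly. In the setting of Theorem 2, it holds even if the program $\mathcal A$ is incorrectly implemented.

A sampler that satisfies (7) estimates the disorder average of any $[0,1]$-valued function of $J$ and of $r$ independent replicas with bias at most $2r\epsilon$. This includes the overlap distributions studied in [16]. The certified sampler can also serve as a reference for any statistic computed from an ordinary long run of interacting or parallel tempering.

The guarantee is an average over the couplings. By Markov's inequality, the distance is at most $\sqrt{2\epsilon}$ outside a set of couplings of probability $\sqrt{2\epsilon}$, but no prescribed instance is certified. This is why there is no conflict with the worst-case hardness results of [4].

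Two questions remain open. The spin glass in [3] has couplings $\pm1$, for which log-concavity is not available, and we do not know whether the zero-one law holds there. We also do not know whether the ladder is necessary, or whether disorder trials at the target temperature alone would suffice.
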